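# On Computing the Optimal Transmission Policy in Cross-layer Adaptive $m$-QAM in Time Polylogarithmic in the Buffer Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a buffered transmitter that adapts its rate to a Markov fading channel. The optimal policy is known to be described by $n=KA$ queue thresholds, where $K$ is the number of channel states and $A$ is the maximum rate. Existing exact algorithms nevertheless take time at least linear in the buffer size $L$. We show that all the thresholds can be found by bisection. Firstly, we prove that every threshold policy is optimal for some computable power costs, and that the largest discrepancy between these and the true costs tells on which side one optimal threshold lies. Secondly, we use this to find an exactly optimal policy in at most $n\log_2(L+1)+1$ rounds, for every discount factor, with a total number of arithmetic operations quadratic in $\log L$. An $\epsilon$-optimal policy is found in time polynomial in the bit size of the data and $\log(1/\epsilon)$. The same holds for the weighted average power and delay problem with an infinite buffer. If the power cost is not convex in the rate, approximating the optimal cost is NP-hard.

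**Index Terms:** bisection, computational complexity, cross-layer adaptive modulation, $L^\natural$-convexity, Markov decision process, threshold policy.

## I. Introduction

In a cross-layer adaptive $m$-QAM system, packets arrive randomly at a queue and are sent over a fading channel. A scheduler observes the queue and the channel and selects the constellation size. It trades transmission power against packet loss or delay. This problem is commonly modeled by a Markov decision process (MDP) [1]–[5].

Much is known about the form of the solution. The optimal rate is nondecreasing in the queue state [4], [5]. Ding, Sadeghi and Kennedy [1] used $L^\natural$-convexity to show that it rises by at most one between adjacent queue states. They asked how this structure can relieve the complexity of dynamic programming (DP), and gave two algorithms. Monotonic policy iteration examines only two actions per state, but still sweeps all states repeatedly. A stochastic approximation algorithm works on the thresholds directly, but comes with only a local convergence guarantee.

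However, the thresholds take only about $n\log_2L$ bits to write down, and later exact methods remain exponential in $\log L$. Chen et al. [6] trace the whole power–delay curve of a nonfading link by moving one threshold by one unit at a time, in time of order $L^4$. Zhao et al. [7] extend this approach to Markov arrivals and fading. The index algorithm of Niño-Mora [8] takes one step per state and rate. Threshold recursions are available under independent fading and further conditions [9]. The approximation scheme of Halman et al. [10] for convex inventory problems is polylogarithmic in the stock range, but polynomial in the horizon and in $1/\epsilon$.

On the other hand, the system is a one-counter MDP, and for these a *given* interval policy can be evaluated with a number of arithmetic operations polylogarithmic in $L$ [11]. The difficulty lies in finding the policy. For general one-counter MDPs, deciding whether a good interval policy exists is NP-hard [11], and the approximation algorithm of [12] takes exponential time.

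The purpose of this paper is to solve the search problem for convex transmission control. To our knowledge, the result is the first algorithm for this problem that is polynomial in the length of its description. For a single threshold, it is classical to compute the price that makes the threshold optimal; see Whittle [13] and, for transmission control, [14]. With many thresholds, each price depends on all of them. Our main observation is that the price with the largest error still points in the right direction. We also use two standard tools: the merging of slopes under infimal convolution [15], and the doubling technique for level-homogeneous Markov chains [11], [16].

### A. Main Results

- We find an exactly optimal policy in at most $n\log_2(L+1)+1$ rounds and $O(n^2d^3\log^2L)$ arithmetic operations. Here $d=K\max\{A,F\}$, and $F$ is the largest arrival batch. Neither bound depends on the discount factor, the costs or the transition probabilities (Theorem IV.3).
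- We show that the search tolerates evaluation errors. This gives a polynomial-time algorithm in the bit model, and a globally convergent algorithm that needs only a simulator (Corollaries V.2 and V.3).
- We solve the average-cost problem to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. This includes the finite-rate version of the infinite-buffer problem of Berry and Gallager [3] (Theorem V.4).
- We prove that the discounted problem is NP-hard without convexity of the power cost (Theorem VI.1).

### B. Paper Organization

Section II describes the model. Section III proves the structural results. Sections IV and V present the exact and approximate algorithms. Section VI gives the hardness result. The longer proofs are in the appendices.

## II. System and MDP Formulation

### A. Assumptions

The buffer holds $L\ge2$ packets. The channel state $h$ belongs to $\mathcal H=\{1,\dots,K\}$.

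**Assumption II.1.** In each decision epoch, the scheduler observes the queue state $b\in\{0,\dots,L\}$ and $h$. It sends $a\le\min\{A,b\}$ packets, leaving $y=b-a$. The number of arrivals $f\in\{0,\dots,F\}$ and the next channel state $h'$ are then drawn with probability $p(f,h'\mid h)$. The next queue state is $\min\{y+f,L\}$. Here $A,F\ge1$.

**Assumption II.2.** Sending $a$ packets in channel state $h$ costs $c(h,a)=c_{h1}+\dots+c_{ha}$, where $0\le c_{h1}\le\dots\le c_{hA}$.

**Assumption II.3.** Each lost packet costs $w>0$, and each packet left in the queue costs $\kappa\ge0$ per epoch. The discount factor $\beta\in(0,1)$ satisfies $\beta\kappa\le(1-\beta)w$.

The last inequality says that losing a packet is no cheaper than holding it forever. The system of [1] has $\kappa=0$, arrivals independent of the channel, and $c_{ha}=-2^{a-1}\ln(5\bar P_e)/(1.5\Gamma_h)$, where $\bar P_e$ is the target bit error rate and $\Gamma_h>0$ is the signal-to-noise ratio. The actions $a>b$ allowed there are dominated by $a=b$.

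### B. Objective

The immediate cost is $c(h,a)+\kappa y+w\,\mathbb E[(y+f-L)^+\mid h]$. Let $V_\theta$ be the expected discounted cost of a policy $\theta$. The optimal cost $V^*$ is the unique solution of the DP equations

$$V(b,h)=\min_a\{c(h,a)+U(b-a,h)\},\tag{1}$$

$$U(y,h)=\kappa y+\mathbb E\big[w(y+f-L)^++\beta V(\min\{y+f,L\},h')\,\big|\,h\big];\tag{2}$$

see [17]. A policy is *$\epsilon$-optimal* if $V_\theta\le V^*+\epsilon$ in every state.

In the bit model, the tables $p$ and $c$ are listed explicitly, and all numbers, including $L$ and $\beta$, are rationals written in binary.

### C. Threshold Policies

Vectors in $\mathbb R^n$, $n=KA$, are indexed by pairs $j=(h,a)$ with $1\le a\le A$. We write $h_j$ for the channel state of $j$. A vector is *ordered* if it is nondecreasing in $a$ for each $h$. All norms are maximum norms.

An ordered $\tau\in\{0,\dots,L\}^n$ defines the policy

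$$\theta_\tau(b,h)=\#\{a:\tau_{ha}+a\le b\}.$$

Thus the rate rises from $a-1$ to $a$ at queue state $\tau_{ha}+a$. These are the policies with the bounded marginal effect of [1].

Put $\bar w=w+\kappa$, so that $\beta\bar w\le w$, and put $M=\max\{\bar w,\|c\|\}$. A *cost vector* is an ordered $C\in[0,M]^n$. Replacing $c$ by $C$ in Assumption II.2 gives the *MDP with costs $C$*.

## III. Inverse Optimality of Threshold Policies

We first rewrite DP in terms of marginal costs. An *array* is a real function on $\{1,\dots,L\}\times\mathcal H$. We extend an array $W$ to $[0,L+1]\times\mathcal H$ by setting $W(0,h)=0$ and $W(L+1,h)=M$ and interpolating linearly. Let $\mathcal W$ be the closed set of arrays that are nondecreasing in the first variable and have entries in $[0,\bar w]$.

**Definition III.1.** We define three operators with values in the set of arrays.

1. *Expectation:*
$$(\mathcal ED)(y,h)=\kappa+\sum_{f,h'}p(f,h'\mid h)\cdot\begin{cases}\beta D(y+f,h'),&y+f\le L,\\ w,&y+f>L.\end{cases}$$
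2. *Sorting:* $S(W,C)(b,h)$ is the $b$th smallest of $W(1,h),\dots,W(L,h),C_{h1},\dots,C_{hA}$.
3. *Interleaving:* $I_\tau(W,C)(b,h)$ is the $b$th entry of the list
$$W(1,h),\dots,W(\tau_{h1},h),\ C_{h1},\ W(\tau_{h1}+1,h),\dots,W(\tau_{h2},h),\ C_{h2},\ \dots\tag{3}$$
of the same $L+A$ numbers, in which $C_{ha}$ has position $\tau_{ha}+a$.

All three operators are monotone. The operator $\mathcal E$ is $\beta$-Lipschitz, while $S$ and $I_\tau$ are $1$-Lipschitz in the pair $(W,C)$. Since $\beta\bar w\le w$, $\mathcal E$ maps $\mathcal W$ into itself. So does $S(\cdot,C)$ for a cost vector $C$, because $0\le S(W,C)\le W$ for $W\in\mathcal W$.

### A. Dynamic Programming on Marginal Costs

The next lemma restates the convexity result of [1] in the form that we need.

**Lemma III.2.** For every cost vector $C$, the equation $W=\mathcal ES(W,C)$ has a unique solution $W^C$, and $W^C\in\mathcal W$. Call an ordered $\tau$ *compatible* with $C$ if

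$$W^C(\tau_j,h_j)\le C_j\le W^C(\tau_j+1,h_j)\quad\text{for all }j.\tag{4}$$

In that case $\theta_\tau$ is optimal for the MDP with costs $C$, and the increments of its value in $b$ lie in $[0,\bar w]$.

*Proof.* The map $\mathcal ES(\cdot,C)$ is a contraction that preserves $\mathcal W$. This gives the first claim.

Let $V$ be the value of $\theta_\tau$ under costs $C$, and define $U$ by (2). Let $\Delta$ denote the backward difference in the queue variable. Then $\Delta U=\mathcal E\Delta V$.

If $b=\tau_{ha}+a$ for some $a$, the policy leaves the same backlog at $b$ and at $b-1$, so $\Delta V(b,h)=C_{ha}$. Otherwise it sends the same number of packets at both states, so $\Delta V(b,h)=\Delta U(b-\theta_\tau(b,h),h)$. Hence $\Delta V=I_\tau(\Delta U,C)$, and $\Delta U$ is the unique fixed point of $\mathcal EI_\tau(\cdot,C)$.

Under (4), the list (3) for $W^C$ is sorted. Therefore $W^C$ is also a fixed point of this map. It follows that $\Delta U=W^C$ and $\Delta V=S(W^C,C)\in\mathcal W$.

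For each feasible $a$, the quantity $C_{h1}+\dots+C_{ha}+U(b-a,h)-U(0,h)$ is a sum of $b$ entries of (3). For $a=\theta_\tau(b,h)$ it is the sum of the first $b$ entries, which are the smallest. Thus $V$ satisfies (1) with costs $C$. ∎

In particular, the ordered vector

$$\tau_j^*=\#\{y\in\{1,\dots,L\}:W^c(y,h_j)<c_j\}$$

is compatible with the true costs $c$.

**Lemma III.3.** For any two cost vectors, $\|W^C-W^{C'}\|\le\beta\|C-C'\|$.

*Proof.* The fixed point equations give $\|W^C-W^{C'}\|\le\beta\max\{\|W^C-W^{C'}\|,\|C-C'\|\}$, and $\beta<1$. ∎

The usual factor $1/(1-\beta)$ does not appear in this bound. Intuitively, a marginal packet pays for transmission at most once.

### B. The Costs for Which a Policy Is Optimal

**Proposition III.4.** Let $\tau\in\{0,\dots,L\}^n$ and $z\in\mathbb R^n$ be ordered, with $\tau_j\le z_j\le\tau_j+1$ for all $j$. The linear system

$$W=\mathcal EI_\tau(W,C),\qquad C_j=W(z_j,h_j)\ \text{ for all }j\tag{5}$$

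has a unique solution $(W,C)$. Moreover, $C$ is a cost vector, $W=W^C$, and $\tau$ is compatible with $C$.

*Proof.* Write $W[z]=(W(z_j,h_j))_j$. The map $W\mapsto\mathcal EI_\tau(W,W[z])$ is a contraction, so (5) has a unique solution.

Suppose that $W\in\mathcal W$. Its extension is nondecreasing. Hence $W[z]$ is a cost vector, and $W(\tau_j,h_j)\le W[z]_j\le W(\tau_j+1,h_j)$. The list (3) with $C=W[z]$ is therefore sorted, so $I_\tau(W,W[z])=S(W,W[z])$.

It follows that the contraction preserves $\mathcal W$. Its fixed point thus lies in $\mathcal W$, satisfies $W=\mathcal ES(W,C)$, and satisfies (4). ∎

### C. Locating an Optimal Threshold

**Theorem III.5.** Let $C$ be a cost vector and $G=\|C-c\|$. Suppose that $W^C(\zeta,h_j)=C_j$ for some $j$ and some $\zeta\in[0,L+1]$. Then

$$|W^c(\zeta,h_j)-C_j|\le\beta G.\tag{6}$$

Consequently:

1. If $C_j-c_j>\beta G$, then $\tau_j^*<\zeta$.
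2. If $c_j-C_j>\beta G$, then $\tau_j^*\ge\lfloor\zeta\rfloor$.

*Proof.* Lemma III.3 gives (6). In the first case, $W^c(\zeta,h_j)>c_j\ge W^c(\tau_j^*,h_j)$. In the second case, $W^c(\zeta,h_j)<c_j\le W^c(\tau_j^*+1,h_j)$. Both conclusions follow from the monotonicity of $W^c(\cdot,h_j)$. ∎

**Remark III.6.** If $C\ne c$, one of the two inequalities holds at any index that maximizes $|C_j-c_j|$. The conclusion concerns the global optimum, however far the other $n-1$ thresholds are from their optimal values.

## IV. Threshold Bisection

We need two subroutines. For an ordered $\tau$ and any $C\in\mathbb R^n$, let $W_{\tau,C}$ be the solution of $W=\mathcal EI_\tau(W,C)$. Put

$$x_j^-(C)=W_{\tau,C}(\tau_j,h_j),\qquad x_j^+(C)=W_{\tau,C}(\tau_j+1,h_j).$$

These functions of $C$ are affine and nondecreasing. They are $\beta$-Lipschitz by the argument of Lemma III.3. Let $d=K\max\{A,F\}$.

**Lemma IV.1.** The coefficients of all the functions $x_j^\pm$ can be computed in $O(nd^3\log L)$ arithmetic operations. In the bit model, the vector $C$ in (5), and $V_{\theta_\tau}$ at any given state, can be computed to accuracy $\delta$ in time polynomial in the input size, the size of $z$, and $\log(1/\delta)$.

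*Proof.* See Appendix A. ∎

**Lemma IV.2.** Given these coefficients, $O(n^4)$ further operations produce a cost vector $C$ with which $\tau$ is compatible, and such that

$$C_j>c_j\ \Rightarrow\ C_j=W^C(\tau_j,h_j),\qquad C_j<c_j\ \Rightarrow\ C_j=W^C(\tau_j+1,h_j).\tag{7}$$

*Proof.* See Appendix B. ∎

**Algorithm 1 (exact bisection).** Set $l_j=0$ and $u_j=L$ for all $j$. Repeat the following round.

1. Set $\tau=\lfloor(l+u)/2\rfloor$ and compute $C$ by Lemma IV.2.
2. If $C=c$, return $\theta_\tau$.
3. Choose $j=(h,a)$ maximizing $|C_j-c_j|$.
4. If $C_j>c_j$, set $u_{ha'}\leftarrow\min\{u_{ha'},\tau_j-1\}$ for all $a'\le a$. Otherwise set $l_{ha'}\leftarrow\max\{l_{ha'},\tau_j+1\}$ for all $a'\ge a$.

**Theorem IV.3.** Under Assumptions II.1–II.3, Algorithm 1 returns an optimal policy within $n\lfloor\log_2(L+1)\rfloor+1$ rounds. It uses $O(n^2d^3\log^2L)$ arithmetic operations and comparisons.

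*Proof.* Step 4 keeps $l$ and $u$ ordered, so every $\tau$ is ordered. We show that it also preserves $l\le\tau^*\le u$.

The chosen index satisfies $|C_j-c_j|=G>\beta G$. If $C_j>c_j$, then (7) and Theorem III.5 with $\zeta=\tau_j$ give $\tau_j^*\le\tau_j-1$. If $C_j<c_j$, the choice $\zeta=\tau_j+1$ gives $\tau_j^*\ge\tau_j+1$. The updates at the other indices are valid because $\tau^*$ is ordered.

The number of integers in $[l_j,u_j]$ starts at $L+1$, never increases, and is always at least one. It is at least halved whenever $j$ is chosen. Each index is therefore chosen at most $\lfloor\log_2(L+1)\rfloor$ times, which bounds the number of rounds.

At termination, $\tau$ is compatible with $c$, so $\theta_\tau$ is optimal by Lemma III.2. Since $n\le d$, each round costs $O(nd^3\log L)$ operations. ∎

**Remark IV.4.** For $K=8$ and $A=5$, as in [1], the bound is 161 rounds when $L=15$ and 801 rounds when $L=2^{20}-1$. The gain is asymptotic, and we claim no advantage over DP for very small buffers. Theorem IV.3 counts exact operations, whose operands may be long. The next section accounts for precision.

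## V. Bisection with Approximate Evaluation

We now bisect on the real vector $z$, so that each round needs only an approximate solution of (5). Fix a tolerance $0<\rho\le M$ and put $\delta=(1-\beta)\rho/6$.

**Algorithm 2 (approximate bisection).** Set $l_j=0$ and $u_j=L+1$ for all $j$. Repeat the following round.

1. Set $z=(l+u)/2$ and $\tau_j=\min\{\lfloor z_j\rfloor,L\}$. Obtain $\hat C$ within $\delta$ of the vector $C$ in (5).
2. If $\|\hat C-c\|\le\rho-\delta$, return $\theta_\tau$.
3. Choose $j=(h,a)$ maximizing $|\hat C_j-c_j|$.
4. If $\hat C_j>c_j$, set $u_{ha'}\leftarrow\min\{u_{ha'},z_j\}$ for all $a'\le a$. Otherwise set $l_{ha'}\leftarrow\max\{l_{ha'},z_j\}$ for all $a'\ge a$.

**Theorem V.1.** Algorithm 2 stops within

$$N=1+n\Big\lceil\log_2\frac{3(L+1)M}{(1-\beta)\rho}\Big\rceil$$

rounds. The returned $\tau$ is compatible with a cost vector $C$ satisfying $\|C-c\|\le\rho$. The policy $\theta_\tau$ is $2A\rho/(1-\beta)$-optimal.

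*Proof.* Let $z_j^*$ be the least point at which $W^c(\cdot,h_j)$ equals $c_j$. It exists because this function runs continuously from $0$ to $M$. The vectors $z^*$, $l$, $u$, $z$ and $\tau$ are all ordered. We show that $l\le z^*\le u$ throughout.

Consider a round that does not stop, and let $G=\|C-c\|$. Then $G>\rho-2\delta\ge2\rho/3$, so $(1-\beta)G>4\delta$. Suppose that $\hat C_j>c_j$ at the chosen index. Then $C_j-c_j\ge G-2\delta$, and (6) gives

$$W^c(z_j,h_j)\ge c_j+(1-\beta)G-2\delta\ge c_j+2\delta.$$

Since $W^c(\cdot,h_j)$ is nondecreasing and $M$-Lipschitz, $z_j^*\le z_j-2\delta/M$. Symmetrically, $\hat C_j<c_j$ gives $z_j^*\ge z_j+2\delta/M$.

The update therefore preserves $l\le z^*\le u$. Also, $u_j-l_j\ge4\delta/M$ just before this interval is halved. If $j$ is chosen $k$ times, then $(L+1)2^{1-k}\ge4\delta/M$. This gives the bound $N$.

At termination, $\|C-c\|\le\rho$, and $\tau$ is compatible with $C$ by Proposition III.4. So $\theta_\tau$ is optimal for costs $C$. The values of any policy under $C$ and under $c$ differ by at most $A\rho/(1-\beta)$. Applying this to $\theta_\tau$ and to an optimal policy completes the proof. ∎

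### A. Polynomial Time

**Corollary V.2.** An $\epsilon$-optimal threshold policy can be computed in time polynomial in the input size and $\log(1/\epsilon)$. So can $V^*$ at a given state, to accuracy $\epsilon$.

*Proof.* Take $\rho=\min\{M,(1-\beta)\epsilon/(4A)\}$. Each round adds at most one binary place to $z$, so Lemma IV.1 implements step 1 in polynomial time. The output is $\epsilon/2$-optimal, and the same lemma evaluates it to accuracy $\epsilon/2$. ∎

### B. Simulation-Based Implementation

Let $\kappa=0$, as in [1]. Then (5) has a probabilistic meaning. Randomize $\theta_\tau$ so that, in state $(\tau_{ha}+a,h)$, it sends $a-1$ packets instead of $a$ with probability $z_{ha}-\tau_{ha}$.

A *trial* starts with backlog $y\in\{1,\dots,L\}$ just after a transmission in channel state $h$, and follows this policy. It succeeds at the first overflow. After each arrival step without overflow, it fails with probability $1-\beta$. It also fails when a transmission empties the queue.

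Conditioning on the first epoch shows that $w$ times the success probability solves (5). By uniqueness,

$$W(y,h)=w\Pr(\text{the trial from }(y,h)\text{ succeeds}).\tag{8}$$

**Corollary V.3.** Let $\kappa=0$, $0<\epsilon\le M$, $0<\alpha<1$ and $\rho=(1-\beta)\epsilon/(2A)$. Given only a simulator for $p$, Algorithm 2 returns an $\epsilon$-optimal policy within $N$ rounds with probability at least $1-\alpha$. The expected number of epochs simulated in these rounds is

$$O\Big(\frac{nNA^2w^2}{(1-\beta)^5\epsilon^2}\log\frac{nN}{\alpha}\Big).$$

*Proof.* Each round needs at most $2n$ entries of $W$. Estimate each by (8), using $\lceil w^2\ln(4nN/\alpha)/(2\delta^2)\rceil$ fresh trials. By Hoeffding's inequality and a union bound, all estimates in the first $N$ rounds are within $\delta$ with probability at least $1-\alpha$. Theorem V.1 then applies. A trial has expected length at most $1/(1-\beta)$. ∎

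### C. Average Cost and Infinite Buffer

The running time in Corollary V.2 is polynomial in $\log L$ and in the bit size of $\beta$. We can therefore afford exponentially large buffers and horizons.

The *average cost* of a policy is the upper limit of its expected cost per epoch. Let $g^*$ be its infimum over all policies and initial states. Let $\bar f$ be the stationary mean number of arrivals.

**Theorem V.4.** Suppose that Assumptions II.1 and II.2 hold and that the channel chain is irreducible. Consider either of the following cases:

- (a) $L$ is finite and $\kappa=0$;
- (b) $L=\infty$, $\kappa>0$ and $\bar f<A$.

Then a threshold policy whose average cost is at most $g^*+\epsilon$ from every initial state can be computed in time polynomial in the input size and $\log(1/\epsilon)$.

*Proof.* See Appendix C. ∎

In case (b), the objective is the average power plus $\kappa$ times the average backlog. The running time remains polynomial when $\kappa$, the stability margin $A-\bar f$ and the channel switching probabilities are all exponentially small.

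## VI. Hardness without Convexity

**Theorem VI.1.** If the ordering of the $c_{ha}$ is dropped from Assumption II.2, it is NP-hard to approximate $V^*$ at a given state to a given accuracy. This holds even if $\kappa=0$, $w=3$, all $c_{ha}\in\{0,1,2,3\}$, and exactly one packet arrives in each epoch.

*Proof.* See Appendix D. ∎

Thus, unless P = NP, Corollary V.2 does not extend to power costs that are merely nondecreasing in the rate.

## VII. Conclusion

We showed that the convexity that makes the optimal transmission policy monotonic also allows its thresholds to be found by bisection. This reduced the dependence on the buffer size from polynomial to polylogarithmic. It also gave a globally convergent simulation-based search, and a polynomial-time algorithm for the infinite-buffer power and delay problem.

The operation counts are polynomial in $K$, $A$ and $F$. They do not address the exponential growth of $K$ with the number of subchannels, or systems with several queues. It also remains open whether exactly optimal thresholds can be found in polynomial time in the bit model.

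## Appendix A: Proof of Lemma IV.1

Let $R=\max\{A,F\}$. The equation for $W_{\tau,C}(y,h)$ involves only levels within distance $R$ of $y$. Group the levels into consecutive blocks of length $R$, the last of which may be shorter. Let $X_k$ collect the at most $d$ unknowns of block $k$. The system becomes

$$X_k=B_k^-X_{k-1}+B_k^0X_k+B_k^+X_{k+1}+r_k(C).$$

The matrices are nonnegative, their combined row sums are at most $\beta$, and $r_k$ is affine.

Mark every block that contains a level within $2R$ of $1$, of $L$, or of some $\tau_j$. There are $O(n)$ marked blocks. Along a run of unmarked blocks, no overflow occurs, no $C_j$ appears, and $\theta_\tau(y+f,h')$ depends only on $h'$. All blocks of the run therefore have the same equation.

Define the *summary* of a run as the affine map that expresses its first and last blocks in terms of its two outside neighbors. Its linear coefficients are nonnegative with row sums at most $\beta$, by the argument of Lemma III.3. Its constant terms lie in $[0,\kappa/(1-\beta)]\subseteq[0,\bar w]$.

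The summary of one block is found by solving $d$ equations. To concatenate two runs, we solve $2d$ equations for the two blocks at the junction and substitute. These systems have the form $X=BX+r$ with $\|B\|\le\beta$, so they are nonsingular. By doubling and binary expansion of its length, each run is summarized in $O(d^3\log L)$ operations.

Substituting the summaries leaves a strictly diagonally dominant, block tridiagonal system in the marked blocks. It has $n+1\le d+1$ right-hand sides, one for each $C_j$ and one for the constant term. Block elimination solves it in $O(nd^3)$ operations and yields all the functions $x_j^\pm$.

In the bit model, round every summary down to $s$ binary places. This preserves the signs and row sum bounds of the linear coefficients. If $X=BX+r$ and $\tilde X=\tilde B\tilde X+\tilde r$ with $\|\tilde B\|\le\beta$, then

$$\|X-\tilde X\|\le\frac{\|B-\tilde B\|\,\|X\|+\|r-\tilde r\|}{1-\beta}.$$

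Hence each concatenation multiplies the error by at most $\Lambda=O((1+M)/(1-\beta))$ and adds $O(d2^{-s})$. The depth of the computation is $O(\log L)$.

Finally, substitute $C_j=W(z_j,h_j)$ into the system for the marked blocks. Its row sums remain at most $\beta$. Solving it exactly in rational arithmetic takes polynomial time and amplifies the error by at most another factor $\Lambda$. Thus $s=O(\log L\log\Lambda+\log(d/\delta))$ suffices.

To evaluate $V_{\theta_\tau}(b,h)=c(h,\theta_\tau(b,h))+U(b-\theta_\tau(b,h),h)$, apply the same procedure to $U(y,h)-\kappa y/(1-\beta)$, marking also the block of the required level. These unknowns again satisfy identical equations along unmarked runs. Only the bound on the constant terms changes, and its logarithm is polynomial in the input size. ∎

## Appendix B: Proof of Lemma IV.2

We use the following fact. If $\Phi$ is a monotone contraction and $\Phi(C)\le C$, then the fixed point of $\Phi$ is at most $C$. The same holds with both inequalities reversed.

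For disjoint index sets $P$ and $Q$, consider the system

$$C_j=x_j^-(C)\ \ (j\in P),\qquad C_j=x_j^+(C)\ \ (j\in Q),\qquad C_j=c_j\ \ \text{otherwise}.$$

Its right-hand side is a monotone contraction, so it has a unique solution.

*Inner loop.* Fix $P$ and start with $Q=\emptyset$. While some $j\notin P\cup Q$ has $x_j^+(C)<c_j$, add it to $Q$ and solve again. No coordinate of $C$ increases, so $x_j^+(C)<c_j$ persists on $Q$. The loop ends at the unique fixed point of the monotone contraction $\Phi_P$ whose $j$th coordinate is $x_j^-(C)$ for $j\in P$ and $\min\{c_j,x_j^+(C)\}$ otherwise.

*Outer loop.* Start with $P=\emptyset$ and run the inner loop. While some $j\notin P$ has $x_j^-(C)>c_j$, add it to $P$ and rerun the inner loop. The old solution satisfies $\Phi_{P\cup\{j\}}(C)\ge C$. Hence no coordinate of the resulting $C$ decreases, and $x_j^-(C)>c_j$ persists on $P$.

At the end, each $j$ is in exactly one of three cases:

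1. $c_j<x_j^-$ and $C_j=x_j^-$. Set $z_j=\tau_j$.
2. $x_j^-\le c_j\le x_j^+$ and $C_j=c_j$. Let $z_j$ be the least point of $[\tau_j,\tau_j+1]$ at which $W_{\tau,C}(\cdot,h_j)$ equals $c_j$.
3. $c_j\ge x_j^-$, $c_j>x_j^+$ and $C_j=x_j^+$. Set $z_j=\tau_j+1$.

The vector $z$ is ordered. Indeed, $z_{ha}\le z_{h,a+1}$ is automatic if $\tau_{ha}<\tau_{h,a+1}$. Otherwise the two indices share the same $x^\pm$, and the rule above is nondecreasing in $c_j$.

Thus $(W_{\tau,C},C)$ solves (5). By Proposition III.4, $C$ is a cost vector, $W_{\tau,C}=W^C$, and $\tau$ is compatible with $C$. The three cases give (7).

There are at most $n+1$ inner loops. Each needs one $n\times n$ inversion and at most $n$ rank-one updates. The total is $O(n^4)$ operations. ∎

## Appendix C: Proof of Theorem V.4

Call a quantity *moderate* if it is bounded by $2$ to the power of a fixed polynomial in the input size, independently of $\epsilon$ and of the auxiliary discount factor $\beta$. The letter $H$ denotes a moderate bound that may change between occurrences.

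Any channel state is reached from any other within $K$ steps with probability at least $p_{\min}^K$, where $p_{\min}$ is the least positive entry of $p$. Hence channel hitting times have moderate first and second moments.

*Step 1: reduction to discounting.* Let $v=\inf_xV^*(x)$. For any policy and initial state, let $e_t$ be the expected cost in epoch $t$. Then $\sum_{s\ge0}\beta^se_{t+s}\ge v$ for every $t$. If $g$ exceeds the average cost of the policy, summing over $t<T$ gives $vT\le g\sum_s\beta^s(T+s)$ for all large $T$. Therefore $g^*\ge(1-\beta)v$.

For a stationary policy $\theta$ with state sequence $(x_t)$, we have $e_t=\mathbb EV_\theta(x_t)-\beta\,\mathbb EV_\theta(x_{t+1})$. Summing gives

$$\sum_{t<T}e_t\le V_\theta(x_0)+(1-\beta)\sum_{t<T}\mathbb EV_\theta(x_t).$$

It therefore suffices to compute a policy $\theta$ such that, for every $x_0$,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EV_\theta(x_t)\le v+H.\tag{9}$$

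Its average cost is then at most $g^*+(1-\beta)H$. We choose $\beta$ of polynomial bit size with $1-\beta\le\epsilon/H$.

*Step 2: case (a).* Let $(b^*,h^*)$ attain $v$. By Lemma III.2, $V^*(b,h^*)\le v+wL$ for all $b$. Idling until the channel reaches $h^*$ costs at most $wF$ per epoch. Hence $V^*\le v+H$ everywhere, and a $1$-optimal policy from Corollary V.2 satisfies (9).

The remaining steps concern case (b). Put $\gamma=A-\bar f$. Let $\psi$ solve the Poisson equation $\psi(h)=\mathbb E[f-\bar f+\psi(h')\mid h]$, normalized by $\min\psi=0$. By Cramer's rule, $1/\gamma$ and $\|\psi\|$ are moderate. The process $Z_t=b_t+\psi(h_t)$ is nonnegative, and its increments are at most $J=A+F+\|\psi\|$ in absolute value. Its drift is $-\gamma$ whenever $A$ packets are sent.

*Step 3: growth of $V^*$.* A smaller queue can imitate the backlog sequence $y_t'$ of a larger one by using $y_t=\min\{b_t,y_t'\}$, at no greater cost. So $V^*$ is nondecreasing in $b$, and $v=V^*(0,h^*)$ for some $h^*$.

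Let $y_t^0$ be an optimal backlog sequence from $(0,h)$. From $(b,h)$, with the same arrivals and channel, use $y_t=\max\{y_t^0,b_t-A\}$. This is feasible, and $0\le y_t-y_t^0\le b$. It sends $A$ packets per epoch until the two sequences meet, and they agree afterwards. By the drift of $Z_t$, the expected meeting time is at most $(b+\|\psi\|)/\gamma$. Up to that time, the extra cost per epoch is at most $A\|c\|+\kappa b$. Thus $V^*(b,h)\le V^*(0,h)+H(1+b)^2$.

Now idle until the channel first reaches $h^*$, at time $\sigma$. This gives

$$V^*(b,h)\le\mathbb E\big[\kappa\sigma(b+F\sigma)+v+H(1+b+F\sigma)^2\big]\le v+H(1+b)^2.\tag{10}$$

*Step 4: the policy.* Let $k=\lceil2(\|c\|+2)/\kappa\rceil$, and require also that $1-\beta\le1/(2k)$. Form the finite-buffer problem with

$$w=\frac{\beta\kappa}{1-\beta},\qquad L=\Big\lceil\frac{H_0}{(1-\beta)^2}\Big\rceil,$$

where $H_0\ge Ak$ is a sufficiently large moderate number. This problem satisfies Assumption II.3. Run Algorithm 2 on it with $\rho=\min\{M,(1-\beta)/(2A)\}$, which takes polynomial time. Its output $\theta=\theta_\tau$ is $1$-optimal for that problem. We use the same formula for $\theta_\tau$ at all $b\ge0$.

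From a state with $b\le L/2$, the finite and infinite systems agree for the first $\lfloor L/(2F)\rfloor$ epochs under any policy. In either system, the cost in epoch $t$ is at most $A\|c\|+wF+\kappa(L+Ft)$. Since $\beta^{L/(2F)}\le\exp(-H_0/(2F(1-\beta)))$, the discounted cost of the remaining epochs is at most $1$ when $H_0$ is large enough. Hence, in the infinite system, $V_\theta\le V^*+3$ for $b\le L/2$.

For $b>L/2$, and $H_0$ large enough,

$$V_\theta(b,h)\le\frac{A\|c\|+\kappa b}{1-\beta}+\frac{\kappa F}{(1-\beta)^2}\le b^2.$$

Together with (10), this gives

$$V_\theta(b,h)\le v+H(1+b)^2\quad\text{for all }(b,h).\tag{11}$$

*Step 5: stability.* By Theorem V.1, $\tau$ is compatible with a cost vector $C$ satisfying $\|C\|\le\|c\|+1$. Let $\underline W(y)=\min_hW^C(y,h)$. We have $S(W^C,C)(b,h)\ge W^C(b-A,h)$ for $b\ge A$, and $w=\beta\bar w$. Hence $\underline W(y)\ge\kappa+\beta\underline W(y-A)$ for $A\le y\le L$. It follows that

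$$\underline W(Ak)\ge\kappa\sum_{t<k}\beta^t\ge\kappa k/2>\|C\|.$$

By (4), every $\tau_j$ is less than $Ak$. So $\theta$ sends $A$ packets whenever $b\ge A(k+1)$, and this level is moderate.

In those states, $\mathbb E[Z_{t+1}^3-Z_t^3\mid x_t]\le-3\gamma Z_t^2+3J^2Z_t+J^3$. In the other states $Z_t$ is moderate. Therefore $\mathbb E[Z_{t+1}^3-Z_t^3\mid x_t]\le H-\gamma Z_t^2$ in all states. Summing over $t$ gives $\limsup_TT^{-1}\sum_{t<T}\mathbb EZ_t^2\le H/\gamma$. Since $b_t\le Z_t$, (11) implies (9). ∎

## Appendix D: Proof of Theorem VI.1

We reduce from 3-SAT, using the residue encoding of Stockmeyer and Meyer [18]. Consider a formula with $m$ clauses. Assign the first primes to its variables, and let $L$ be their product. An integer $x$ sets a variable to true if the variable's prime divides $x$. Every assignment is encoded by some $x\in\{0,\dots,L-1\}$.

Let $\pi_i$ be the product of the primes in clause $i$. Whether $x$ satisfies that clause depends only on $x\bmod\pi_i$. Put $A=1+\max_i\pi_i$, which is polynomially bounded, and $q=1/(40mL^2)$.

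*The channel.* It starts in a state $o$. With probability $q$ per epoch, it leaves $o$ for a uniformly random clause state $i$. With probability $q$ per epoch, it leaves $i$ for a state $i'$. After one epoch in $i'$, it enters an absorbing state $\dagger$. Let $T$ be the time of this entry.

*The costs.* Let $\mathcal Z_o=\{0,1\}$ and $\mathcal Z_i=\{0,\pi_i\}$. Let $\mathcal Z_{i'}\subseteq\{0,\dots,\pi_i-1\}$ be the set of residues that satisfy clause $i$. Set

$$c(h,a)=a-1+\mathbf 1\{a-1\notin\mathcal Z_h\}\quad(h\ne\dagger),\qquad c(\dagger,a)=3a.$$

Then $c(h,0)=0$ and all increments lie in $\{0,1,2,3\}$. Take $f\equiv1$, $\kappa=0$, $w=3$, and initial state $(L,o)$.

*The value of a policy.* Put $x_t=b_t-1\ge0$. In an epoch with action $a$, $x_t$ falls by $a-1$ plus the number of packets lost. Let $Y_1$ count the epochs before $T$ in which $a-1\notin\mathcal Z_h$. Let $Y_2$ count the packets lost before $T$. The undiscounted cost before $T$ is then $L-1-x_T+Y_1+2Y_2$.

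In state $\dagger$, idling is optimal by Lemma III.2, applied to the one-state channel with all $\tau_j=L$. Hence $V^*(b,\dagger)=3\beta^{L-b}/(1-\beta)$, and

$$3x\beta^L\le V^*(x+1,\dagger)-V^*(1,\dagger)\le3x.$$

Define $Y=2x_T+Y_1+2Y_2$ and $V_0=L-1+V^*(1,\dagger)\,\mathbb E\beta^T$. The constant $V_0$ does not depend on the policy. The value of any policy that idles in $\dagger$ differs from $V_0+\mathbb EY$ by at most

$$(1-\beta)\,\mathbb E\big[(A+3)T^2+3L(T+L)\big].$$

Since $\mathbb ET^2=O(q^{-2})$, we can choose $\beta$ of polynomial bit size so that this is at most $0.1/m$.

*Satisfiable formulas.* In $o$, lower $x_t$ by one per epoch to a satisfying integer, and hold it there. In $i$, subtract $\pi_i$ while possible, and then hold. In $i'$, subtract the residue. This gives $Y=0$ unless one of the two sojourns is shorter than $L$ epochs, which has probability at most $2Lq$. In that event, holding $x_t$ constant until $T$ gives $Y\le2L$. Thus $\mathbb EY\le4L^2q=0.1/m$, and $V^*(L,o)\le V_0+0.2/m$.

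*Unsatisfiable formulas.* Under any policy, the value $x$ on entering the clause state is independent of the chosen clause $i$. It therefore violates that clause with probability at least $1/m$. But $Y=0$ forces $x\bmod\pi_i\in\mathcal Z_{i'}$. Since $Y$ is a nonnegative integer, $\mathbb EY\ge1/m$. Thus $V^*(L,o)\ge V_0+0.9/m$.

Finally, $\mathbb E\beta^T=\beta\big(q\beta/(1-(1-q)\beta)\big)^2$, and $\beta^{L-1}$ can be approximated by repeated squaring with rounding. So $V_0$ is computable to accuracy $0.1/m$ in polynomial time. An approximation of $V^*(L,o)$ to accuracy $0.2/m$ then decides satisfiability. ∎
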